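# Exact Order of the Learning Time in Offline Spectral Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kotsovsky, Geche and Batyuk proved that offline spectral learning of a polynomial threshold unit stops after finitely many corrections, and asked for bounds on their number. We prove an explicit bound under weaker assumptions on the learning coefficients, and we construct threshold functions on which its exponent is attained. For linear units with $n$ inputs, a fixed relaxation parameter in $(0,2)$, a constant additive parameter $\tau$ and initial error at most $\Lambda\ge\tau$, the worst-case number of corrections is $n^{(1+o(1))n}\ln(1+\Lambda/\tau)$. A similar two-sided estimate holds for variable coefficients. We also show that a constant normalizing coefficient below 2 guarantees termination only within distance $n^{-(1/2+o(1))n}$ of 2, and that this exponent is exact.**

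Keywords—offline learning, polynomial threshold unit, relaxation method, learning time, ill-conditioned matrix.

## I. Introduction

The offline spectral algorithm trains a polynomial threshold unit (PTU) by moving its weight vector along the difference of two spectral vectors. It originates in the relaxation method of Motzkin and Schoenberg [1] and in the work of Dertouzos [2]. Kotsovsky, Geche and Batyuk [3] introduced a step rule with a relaxation parameter $\sigma_k$ and an additive parameter $\tau_k$. They proved that learning is finite if $0\le\sigma_k\le2$ and $\{\tau_k\}$ is bounded and does not tend to zero. Their proof gives no estimate of the number of iterations, and they posed this as a problem.

Weaker conditions for finiteness are known for related convex feasibility methods. They include divergent series of parameters [4, 5, 6] and parameters decreasing more slowly than every geometric sequence [7]. Goffin [8] studied the convergence rate of the relaxation method and its termination for coefficients close to 2. These results do not determine the worst-case time of spectral learning.

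The known lower bounds do not determine it either. Goffin [9] and Telgen [10] showed that the relaxation method is not polynomial by choosing special systems of inequalities. In spectral learning the system has one inequality for each vertex of the hypercube, and all violated inequalities take part in every correction. Functions requiring large integer weights [11] slow down the fixed-increment perceptron, but that argument needs integer iterates, whereas the spectral algorithm makes real steps.

We determine the worst-case learning time with the exact leading constant in the exponent. The upper bound develops the classical estimates of Novikoff [12] and Polyak [13]. The main new ingredient is a set of vertices of the hypercube whose span contains no other vertex and which is almost as ill-conditioned as a set of vertices can be. We build it from the matrices of Alon and Vu [14].

Sections II and III describe the units and the algorithm. Section IV proves the upper and lower bounds. Section V applies them to particular coefficients, and Section VI states what remains open.

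## II. Polynomial Threshold Units

Let $E_2=\{-1,1\}$. The characters of $E_2^n$ are the products of subsets of the variables $x_1,\dots,x_n$. Fix a set $X$ of $m$ characters, and let $\chi(\mathbf a)\in E_2^m$ be the vector of their values at $\mathbf a$. A vector $\mathbf w\in\mathbb R^m$ is *acceptable* if $(\mathbf w,\chi(\mathbf a))\ne0$ for all $\mathbf a$.

For $f:E_2^n\to E_2$ put $\mathbf b(\mathbf a)=f(\mathbf a)\chi(\mathbf a)$. Let $W_X(f)$ be the set of all $\mathbf w$ such that $(\mathbf w,\mathbf b(\mathbf a))>0$ for every $\mathbf a$. The function $f$ is *X-threshold* if $W_X(f)\neq\emptyset$, which we assume throughout. For $X=\{1,x_1,\dots,x_n\}$ we speak of *linear* threshold functions.

Let $\mathbf u$ be the shortest vector with $(\mathbf u,\mathbf b(\mathbf a))\ge1$ for all $\mathbf a$, and put $U=\|\mathbf u\|$. Then

$$1\le U^2\le m^{m+1}.\tag{1}$$

The first inequality follows from Parseval's identity. For the second, the vectors $\mathbf b(\mathbf a)$ span $\mathbb R^m$, so the polyhedron defined by these constraints has a vertex. By Cramer's rule and Hadamard's inequality, its coordinates have modulus at most $m^{m/2}$.

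For $M\subset E_2^n$ put $\mathbf d(M)=2\sum_{\mathbf a\in M}\mathbf b(\mathbf a)$. If $M\ne\emptyset$, then

$$(\mathbf u,\mathbf d(M))\ge2|M|,\qquad 4\le\|\mathbf d(M)\|^2\le2^{n+2}|M|.\tag{2}$$

Indeed, $\mathbf d(M)$ is a nonzero vector with even coordinates, and the last estimate is Bessel's inequality. In particular, $\|\mathbf d(M)\|\le2^{n+1}$.

We measure the *error* of a weight vector by

$$L(\mathbf w)=2\sum_{\mathbf a}\max\{0,-(\mathbf w,\mathbf b(\mathbf a))\}=\max_M\,\bigl(-(\mathbf w,\mathbf d(M))\bigr).\tag{3}$$

Thus $L$ is Lipschitz with constant $2^{n+1}$.

## III. Learning Framework

The spectral vector of a Boolean function $g$ is $\mathbf s_X(g)=\sum_{\mathbf a}g(\mathbf a)\chi(\mathbf a)$. Suppose that $\mathbf w^k\notin W_X(f)$ is acceptable and realizes the function $f^k$. Let $M_k$ be the set on which $f^k\ne f$, and put

$$\mathbf d^k=\mathbf s_X(f)-\mathbf s_X(f^k)=\mathbf d(M_k),\qquad L_k=L(\mathbf w^k)=-(\mathbf w^k,\mathbf d^k)>0.$$

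For $\sigma_k,\tau_k\ge0$ the correction rule of [3] is

$$\mathbf w^{k+1}=\mathbf w^k+\alpha_k\mathbf d^k,\qquad \alpha_k=\frac{h_k}{\|\mathbf d^k\|^2},\qquad h_k=(1-\beta_k)(\sigma_kL_k+\tau_k).\tag{4}$$

The number $t_k=h_k/L_k$ is the *normalizing coefficient*. A *run* is a sequence of acceptable vectors obeying (4). It stops at its first member in $W_X(f)$, if there is one.

Remark 1. The factor $1-\beta_k$, where $0\le\beta_k\le1/2$, is used in [3, Remark 2] to keep $\mathbf w^{k+1}$ acceptable. All but finitely many values of $\beta_k$ achieve this, and normally $\beta_k=0$. The bounds of Section IV hold for every admissible choice.

The learning time will be expressed through the sums

$$S_k=\sigma_0+\dots+\sigma_k,\qquad \Sigma_r(Q)=\sum_{k=0}^{r-1}\tau_k\exp(S_k/Q).$$

Remark 2. Propositions 1 and 2 concern individual runs. They therefore also apply when $\sigma_k$ and $\tau_k$ are chosen adaptively.

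## IV. Learning Time of the Algorithm

Finiteness for $\sigma_k=2$, $\tau_k=1$ was obtained in [15] and then generalized in [3, Proposition 1]. Our first statement contains both results and bounds the number of corrections. Put

$$Q_f=2^{n+7}U^2,\qquad \delta_f=\frac1{2^{n+1}U}.$$

**Proposition 1.** Let $0\le\sigma_k\le2+\delta_f$ and $0\le\tau_k\le\tau$ for all $k$. If a run makes at least $r$ corrections, then

$$\tau_0+\dots+\tau_{r-1}\le Q_f(L_0+\tau).\tag{5}$$

If, in addition, $\{\tau_k\}$ is nonincreasing, then

$$\Sigma_r(Q_f)\le Q_f(L_0+\tau_0).\tag{6}$$

*Proof.* Fix $k<r$ and put

$$\tau^*=\max_{k\le j<r}\tau_j,\qquad D=\max_{k\le l\le r}\|\mathbf w^l-\mathbf w^k\|,\qquad B=\sum_{j=k}^{r-1}\alpha_j|M_j|.$$

By (2), $2B\le(\mathbf u,\mathbf w^r-\mathbf w^k)\le UD$. For $k\le l\le r$, rule (4) gives

$$\|\mathbf w^l-\mathbf w^k\|^2=\sum_{j=k}^{l-1}\alpha_j\bigl(h_j-2L_j-2(\mathbf w^k,\mathbf d^j)\bigr).$$

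By (3), $-(\mathbf w^k,\mathbf d^j)\le L_k$ and $L_j\le L_k+2^{n+1}D$. The latter implies

$$h_j-2L_j\le\delta_fL_j+\tau^*\le L_k+D/U+\tau^*.$$

Consequently,

$$D^2\le B(3L_k+\tau^*+D/U)\le\tfrac12UD(3L_k+\tau^*)+\tfrac12D^2.$$

Hence $D\le U(3L_k+\tau^*)$ and $B\le\frac32U^2(L_k+\tau^*)$. By (2), $h_j\le2^{n+2}\alpha_j|M_j|$, so

$$R_k:=\sum_{j=k}^{r-1}h_j\le6\cdot2^nU^2(L_k+\tau^*)\le\frac{Q_f}{12}(L_k+\tau^*).\tag{7}$$

Since $h_j\ge\tau_j/2$, the case $k=0$ proves (5).

If $\{\tau_k\}$ is nonincreasing, then $\tau^*=\tau_k$. As $\sigma_k\le3$, we obtain from (7)

$$h_k\ge\frac{\sigma_kL_k+\tau_k}{2}\ge\frac{\sigma_k}{12}(L_k+\tau_k)+\frac{\tau_k}4\ge\frac{\sigma_kR_k}{Q_f}+\frac{\tau_k}4.$$

Thus $R_{k+1}+\tau_k/4\le\exp(-\sigma_k/Q_f)R_k$, where $R_r=0$. Multiplying by $\exp(S_k/Q_f)$ and summing over $k<r$ gives $\Sigma_r(Q_f)\le4R_0$. Together with (7), this proves (6). ∎

For linear threshold functions, (1) gives $Q_f\le n^{(1+o(1))n}$. The next statement shows that both this exponent and the form of (6) are sharp. One function for each $n$ serves for all choices of the coefficients.

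**Proposition 2.** There are numbers $Q_n=n^{(1+o(1))n}$ and $\delta_n=n^{-(1/2+o(1))n}$ and, for all large $n$, a linear threshold function $f_n$ of $n$ variables with the following property. For every $\Lambda>0$ there is a nonempty open set $\Omega$, on which $L\le\Lambda$, such that every run for $f_n$ starting in $\Omega$ satisfies (a) and (b).

(a) Let $\delta_n\le\delta\le1$, $Q=\delta Q_n$ and $\sigma_k\le2-\delta$ for all $k$. If $\Sigma_r(Q)\le Q\Lambda$, then the run makes more than $r$ corrections.

(b) If $\sigma_k\le2$ and $\tau_k\le\Lambda$ for all $k$, then the run makes at least $1/\delta_n$ corrections.

*Proof.* We begin with two lemmas, in which $\chi(\mathbf a)=(1,\mathbf a)$. The first uses the following theorem of Alon and Vu [14]: the largest modulus of an entry of $A^{-1}$, over all invertible $q\times q$ matrices $A$ with entries 0 and 1, is $q^{(1/2+o(1))q}$.

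**Lemma 1.** For all large $n$ there is a set $P=\{\mathbf a^i:i\in I\}\subset E_2^n$ with these properties.

(i) The vectors $\chi(\mathbf a^i)$ are linearly independent, and their span $V$ contains no $\chi(\mathbf a)$ with $\mathbf a\notin P$.

(ii) There is a unit vector $\hat\lambda\in\mathbb R^I$ with $\min_i|\hat\lambda_i|\ge n^{-o(n)}$ and $\|\sum_i\hat\lambda_i\chi(\mathbf a^i)\|\le\varepsilon_n$, where $\varepsilon_n=n^{-(1/2+o(1))n}$.

*Proof of Lemma 1.* We place copies of one ill-conditioned block in the cells of a grid and connect them in series. The copies share the coordinates that exclude other vertices from $V$, so only $o(n)$ such coordinates are needed. Put

$$l=\lfloor\ln n\rfloor,\qquad K=l^2,\qquad q=\lfloor n/(l+2)^2\rfloor-6.$$

*The block.* Take a $q\times q$ matrix $A$ attaining the Alon–Vu bound at an entry in row $j$ of $A^{-1}$. Append the $j$-th unit row to $A$. The left kernel of the resulting matrix is spanned by a vector $\kappa$ with one entry equal to 1 and another equal to $\Gamma$, where $|\Gamma|=q^{(1/2+o(1))q}$.

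An entry $\kappa_\pi$ can be repeated as follows. Add two zero rows $\pi',\pi''$, and then two columns with supports $\{\pi,\pi'\}$ and $\{\pi',\pi''\}$. The left kernel stays one-dimensional, and $\kappa_{\pi''}=\kappa_\pi$. Repeat the entries 1 and $\Gamma$ in this way, and then delete all rows with $\kappa_\pi=0$.

We obtain a 0/1 matrix $G$ with $q+4$ columns and a set $\Pi$ of at most $q+5$ rows. Its left kernel is spanned by $\kappa$, and for four different rows

$$\kappa_{\pi_1}=\kappa_{\pi_2}=1,\qquad\kappa_{\pi_3}=\kappa_{\pi_4}=\Gamma.$$

No two rows of $G$ are equal, since otherwise $\kappa$ would have only two nonzero entries. By Cramer's rule and Hadamard's inequality, each $|\kappa_\pi|$ and its reciprocal are at most $(q+4)^{(q+4)/2}=n^{o(n)}$.

*The points.* Let $Z=\{0,\dots,l\}^2$, and call the rows and columns of this grid *lines*. Enumerate the cells of $\{1,\dots,l\}^2$ as $z_1,\dots,z_K$. Put $C_0=\emptyset$ and $C_j=\{z_j,z_K\}$ for $1\le j\le K$, so that $C_K=\{z_K\}$. Consider the following subsets of $I=Z\times\Pi$:

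1. the sets $\{z\}\times Y$, where $z\in Z$ and $Y$ is the support of a column of $G$;
2. the sets $R\times\{\pi\}$, where $R$ is a line and $\pi\in\Pi$;
3. for $1\le j\le K$, the pair of sets
$$(C_j\times\{\pi_1\})\cup(C_{j-1}\times\{\pi_3\}),\qquad(C_j\times\{\pi_1,\pi_2\})\cup(C_{j-1}\times\{\pi_3,\pi_4\}).$$

Their number is at most $(l+2)^2(q+6)\le n$. Add empty sets to obtain a list $F_1,\dots,F_n$. Define $a^i_j=-1$ if $i\in F_j$, and $a^i_j=1$ otherwise. Writing $\lambda(F)=\sum_{i\in F}\lambda_i$, we have

$$\sum_i\lambda_i\chi(\mathbf a^i)=\bigl(\lambda(I),\ \lambda(I)-2\lambda(F_1),\ \dots,\ \lambda(I)-2\lambda(F_n)\bigr).\tag{8}$$

A vector $\lambda$ has sum zero on all sets of types 1 and 2 if and only if $\lambda_{(z,\pi)}=\mu_z\kappa_\pi$, where $\mu$ has sum zero on every line. Such an array $\mu$ is determined by its values at $z_1,\dots,z_K$, which are arbitrary. Equivalently, it is determined by the arbitrary numbers $\nu_j=\mu(C_j)$, $1\le j\le K$. With $\nu_0=0$, the sums of $\lambda$ on the $j$-th pair of type 3 are

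$$\nu_j+\Gamma\nu_{j-1}\quad\text{and}\quad2(\nu_j+\Gamma\nu_{j-1}).\tag{9}$$

*Property (i).* Suppose that (8) equals $\chi(\mathbf a)$ for a vertex $\mathbf a$. Then $\lambda(I)=1$ and all $\lambda(F_j)\in\{0,1\}$. We show that $\lambda$ is a standard basis vector.

The sets of type 2 with horizontal lines partition $I$. Hence exactly one of them, $R\times\{\pi\}$, has sum 1, and the others have sum 0. Likewise, exactly one set $R'\times\{\pi'\}$ with a vertical line has sum 1. Let $z^*$ be the common cell of $R$ and $R'$.

For any other line $R''$ and any column support $Y$,

$$\sum_{z\in R''}\lambda(\{z\}\times Y)=\lambda(R''\times Y)=0.$$

The terms on the left are nonnegative, so they all vanish. Every cell except $z^*$ lies on such a line. Summing along $R$ now shows that $\lambda(\{z^*\}\times Y)=1$ exactly when $\pi\in Y$. Summing along $R'$ gives the same statement for $\pi'$. The rows of $G$ are distinct, so $\pi=\pi'$.

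Subtract from $\lambda$ the basis vector with index $(z^*,\pi)$. The difference has sum zero on the sets of types 1 and 2, and its sums (9) belong to $\{-1,0,1\}$. This forces $\nu_j+\Gamma\nu_{j-1}=0$ for all $j$. Hence all $\nu_j$ vanish, and the difference is zero.

In particular, $\mathbf a\in P$. Independence also follows: adding a small multiple of a nonzero dependence to a basis vector would contradict what we have just proved.

*Property (ii).* Take $\lambda_{(z,\pi)}=\mu_z\kappa_\pi$ with $\nu_j=(-\Gamma)^{j-1}$ for $1\le j\le K$. Then $\lambda(I)=0$, and (9) vanishes for $j>1$. So the vector (8) has norm $\sqrt{20}$.

We have $\mu_{z_K}=\nu_K$ and $\mu_{z_j}=\nu_j-\nu_K$ for $j<K$. The zero line sums then show that every ratio $\mu_z/\nu_K$ lies within $K/|\Gamma|=o(1)$ of one of the numbers $1,\ -1,\ l,\ l-2,\ 2-l^2$. Together with the bounds on $\kappa$, this gives $\min_i|\lambda_i|/\|\lambda\|\ge n^{-o(n)}$.

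Finally, $\|\lambda\|\ge|\Gamma|^{K-1}=n^{(1/2+o(1))n}$, because $q(K-1)\sim n$ and $\ln q\sim\ln n$. Take $\hat\lambda=\lambda/\|\lambda\|$ and $\varepsilon_n=\sqrt{20}\,|\Gamma|^{1-K}$. □

**Lemma 2.** For all large $n$ there are a linear threshold function $f_n$, a vector $\boldsymbol\omega\in V^\perp$, a unit vector $\mathbf e\in V$ and numbers $\theta=n^{-(1/2+o(1))n}$, $c=n^{-o(n)}\le1$ with these properties.

(i) $(\boldsymbol\omega,\mathbf b(\mathbf a))>0$ for all $\mathbf a\notin P$.

(ii) The vector $\mathbf e$ is a positive combination of the $\mathbf b(\mathbf a)$, $\mathbf a\in P$, and $0\le(\mathbf e,\mathbf d(M))\le2\theta$ for all $M\subset P$.

(iii) Write a weight vector in the form

$$\mathbf w=\mathbf p-\xi\mathbf e+\mathbf y,\qquad\mathbf p\in V^\perp,\quad\mathbf y\in V,\quad\mathbf y\perp\mathbf e.\tag{10}$$

If $\xi\ge0$, then $L(\mathbf w)\ge2^{n+1}c\|\mathbf y\|$.

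*Proof of Lemma 2.* Let $H$ be the matrix with columns $\chi(\mathbf a^i)$, and let $\rho_1\le\dots\le\rho_s$ be its singular values, where $s=|I|\le n+1$. The product of their squares is the positive integer $\det H^{\mathsf T}H$. The sum of their squares is $s(n+1)$. By the inequality of the means,

$$\rho_3^2\cdots\rho_s^2\le\Bigl(\frac{s(n+1)}{s-2}\Bigr)^{s-2}\le8(n+1)^n.$$

Hence $\rho_1\rho_2\ge n^{-(1/2+o(1))n}$. Since $\rho_1\le\varepsilon_n$, we get $\rho_2\ge n^{-o(n)}$.

Let $\psi$ be a unit right singular vector for $\rho_1$, and put $\mathbf e=H\psi/\rho_1$. The component of $\hat\lambda$ orthogonal to $\psi$ has norm at most $\varepsilon_n/\rho_2$. Therefore

$$\psi_*:=\min_i|\psi_i|\ge\min_i|\hat\lambda_i|-\varepsilon_n/\rho_2\ge n^{-o(n)}.$$

By Lemma 1(i), we can choose $\boldsymbol\omega\in V^\perp$ outside finitely many proper subspaces so that $(\boldsymbol\omega,\chi(\mathbf a))\ne0$ for all $\mathbf a\notin P$. Let $f_n$ be the function realized by $C\boldsymbol\omega+\mathbf e$ for large $C$. Then (i) holds. Since $(\mathbf e,\chi(\mathbf a^i))=\rho_1\psi_i$, we have $f_n(\mathbf a^i)=\operatorname{sgn}\psi_i$. Thus

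$$\rho_1\mathbf e=\sum_i|\psi_i|\,\mathbf b(\mathbf a^i),\qquad(\mathbf e,\mathbf b(\mathbf a^i))=\rho_1|\psi_i|.$$

This gives (ii) with $\theta=\varepsilon_n\sqrt{n+1}$.

For (iii), put $\gamma_i=(\mathbf y,\mathbf b(\mathbf a^i))$. Then $(\mathbf w,\mathbf b(\mathbf a^i))\le\gamma_i$, $\sum_i|\psi_i|\gamma_i=0$ and $\sum_i\gamma_i^2\ge\rho_2^2\|\mathbf y\|^2$. It follows that

$$L(\mathbf w)\ge2\sum_i|\psi_i|\max\{0,-\gamma_i\}=\sum_i|\psi_i||\gamma_i|\ge\psi_*\rho_2\|\mathbf y\|.$$

Take $c=\min\{1,\,2^{-n-1}\psi_*\rho_2\}$. □

We now prove the proposition, with

$$Q_n=\frac{c}{16\theta^2},\qquad\delta_n=7\theta c^{-3/2}.$$

Let $n$ be so large that $\theta\le1/8$.

*The initial vectors.* By Lemma 2(i), we can choose $C$ so large that $\mathbf p+\mathbf v$ classifies every vertex outside $P$ correctly whenever

$$\|\mathbf p-C\boldsymbol\omega\|\le1,\qquad\|\mathbf v\|\le\Lambda/\theta^2.\tag{11}$$

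We apply this with $\mathbf v=-\xi\mathbf e+\mathbf y$. At the point $C\boldsymbol\omega-\frac{\Lambda}{3\theta}\mathbf e$ the error is at most $2\Lambda/3$, by Lemma 2(ii). Let $\Omega$ be an open neighbourhood of this point on which $L\le\Lambda$, (11) holds, and

$$\frac{\Lambda}{4\theta}<\xi-\|\mathbf y\|\le\xi<\frac{\Lambda}{2\theta}.\tag{12}$$

Let $\xi_k$, $\mathbf y^k$, $\mathbf v^k$ denote the components of $\mathbf w^k$. If $\xi_k>0$, then $(\mathbf w^k,\mathbf e)<0$, so $\mathbf w^k\notin W_X(f_n)$ by Lemma 2(ii). It therefore suffices to show that $\xi_k$ stays positive.

*One step.* Suppose that $\xi=\xi_k>0$ and that (11) holds for $\mathbf w^k$. Then $M_k\subset P$, so $\mathbf d^k\in V$ and the step leaves $\mathbf p$ unchanged. Write

$$\mathbf y=\mathbf y^k,\quad\sigma=(1-\beta_k)\sigma_k,\quad\mathbf g=\frac{\mathbf d^k}{\|\mathbf d^k\|},\quad\mathbf g'=\mathbf g-(\mathbf e,\mathbf g)\mathbf e,\quad\ell=\frac{L_k}{\|\mathbf d^k\|}.$$

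By (2) and Lemma 2,

$$0\le(\mathbf e,\mathbf g)\le\theta,\qquad\ell=\xi(\mathbf e,\mathbf g)-(\mathbf y,\mathbf g)\ge c\|\mathbf y\|.$$

The length $\zeta$ of the step satisfies $\sigma\ell\le\zeta\le\sigma\ell+\tau_k/2$, and

$$\xi-\theta\zeta\le\xi_{k+1}\le\xi,\qquad\mathbf y^{k+1}=\mathbf y+\zeta\mathbf g'.\tag{13}$$

*Part (a).* Put $\eta=4\theta/(\delta c)$. Since $\delta_n\le\delta\le1$, we have

$$2\eta^2\le c,\qquad4\theta\le\eta\le1,\qquad Q=\frac1{4\eta\theta}\ge2.$$

Consider $\Phi_k=\xi_k-\eta\|\mathbf y^k\|$. By (12), $\Phi_0>\Lambda/(4\theta)=\eta Q\Lambda$. Assume that $\Phi_0,\dots,\Phi_k$ are positive. Inductively, $0<\xi_k\le\xi_0$ and $\|\mathbf v^k\|\le2\xi_0/\eta\le\Lambda/\theta^2$, so the one-step estimates apply.

Let $\ell'=\max\{0,-(\mathbf y,\mathbf g)\}$. Then $\ell-\theta\xi\le\ell'\le\ell$, and

$$\ell'^{\,2}\ge c\|\mathbf y\|\bigl(2\ell'-c\|\mathbf y\|\bigr)\ge c\|\mathbf y\|(\ell-2\theta\xi).$$

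Also,

$$\|\mathbf y+\sigma\ell'\mathbf g'\|^2\le\|\mathbf y\|^2-\sigma(2-\sigma)\ell'^{\,2}\le\|\mathbf y\|^2-\sigma\delta\ell'^{\,2}.$$

For $\mathbf y\ne\mathbf 0$, concavity of the square root now gives

$$\|\mathbf y+\sigma\ell'\mathbf g'\|\le\|\mathbf y\|-\tfrac12\sigma\delta c(\ell-2\theta\xi).$$

This is also true for $\mathbf y=\mathbf 0$, because then $\ell'=0$ and $\ell\le\theta\xi$. Since $0\le\zeta-\sigma\ell'\le\sigma\theta\xi+\tau_k/2$, we conclude that

$$\|\mathbf y^{k+1}\|\le\|\mathbf y\|-\tfrac12\sigma\delta c\,\ell+2\sigma\theta\xi+\tau_k/2.$$

Combining this with (13) and $\eta\delta c=4\theta$ yields

$$\Phi_{k+1}\ge\Phi_k+\theta\sigma(\ell-2\eta\xi)-\eta\tau_k.$$

Here $\ell-2\eta\xi\ge(c-2\eta^2)\|\mathbf y\|-2\eta\Phi_k\ge-2\eta\Phi_k$. Using $\sigma\le\sigma_k\le Q$, we get

$$\Phi_{k+1}\ge\Bigl(1-\frac{\sigma_k}{2Q}\Bigr)\Phi_k-\eta\tau_k\ge\exp(-\sigma_k/Q)\,\Phi_k-\eta\tau_k.$$

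The inequalities for the steps $0,\dots,k$ together give

$$\exp(S_k/Q)\,\Phi_{k+1}\ge\Phi_0-\eta\Sigma_{k+1}(Q)>\eta\bigl(Q\Lambda-\Sigma_{k+1}(Q)\bigr).$$

For $k<r$ the right side is nonnegative. By induction $\Phi_0,\dots,\Phi_r$ are positive, so none of $\mathbf w^0,\dots,\mathbf w^r$ realizes $f_n$.

*Part (b).* Since $\ell=-(\mathbf v^k,\mathbf g)$ and $\sigma\le2$, we have $\|\mathbf v^k+\sigma\ell\mathbf g\|\le\|\mathbf v^k\|$. Hence, whenever the one-step estimates apply,

$$\|\mathbf v^{k+1}\|\le\|\mathbf v^k\|+\Lambda/2,\qquad\zeta\le2\|\mathbf v^k\|+\Lambda/2.$$

By (12), $\|\mathbf v^0\|\le2\xi_0$ and $\Lambda/2<2\theta\xi_0$. Induction on $k<1/(7\theta)$ gives

$$\|\mathbf v^k\|\le(2+2\theta k)\xi_0\le3\xi_0,\qquad\xi_k\ge(1-7\theta k)\xi_0>0.$$

Indeed, these bounds ensure (11) and $\zeta\le7\xi_0$, and (13) then gives the next bound on $\xi$. So the run makes at least $1/(7\theta)\ge1/\delta_n$ corrections. ∎

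For given sequences $\{\sigma_k\}$ and $\{\tau_k\}$, let $N_n(\Lambda)\le\infty$ be the supremum of the number of corrections over all linear threshold functions of $n$ variables and all runs with $L_0\le\Lambda$. Put

$$T(Q)=\sup\{r\ge0:\Sigma_r(Q)\le Q\Lambda\}.$$

The two bounds combine into our main result.

**Proposition 3.** Fix $\delta\in(0,1]$. There are numbers $Q_n^-$ and $Q_n^+$, depending only on $n$ and $\delta$ and both of the form $n^{(1+o(1))n}$, such that the following holds for all large $n$. If $0\le\sigma_k\le2-\delta$, the sequence $\{\tau_k\}$ is nonincreasing, $\Lambda>0$ and $\tau_0\le\Lambda$, then

$$T(Q_n^-)\le N_n(\Lambda)\le T(Q_n^+).$$

*Proof.* Proposition 2(a) gives the lower bound with $Q_n^-=\delta Q_n$. Put $Q_n^+=2^{n+8}(n+1)^{n+2}$, so that $Q_n^+\ge2Q_f$ by (1). If a run makes at least $r$ corrections, then (6) gives

$$\Sigma_r(Q_n^+)\le\Sigma_r(Q_f)\le2Q_f\Lambda\le Q_n^+\Lambda.$$

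Hence $r\le T(Q_n^+)$. ∎

## V. Choice of the Learning Coefficients

For linear threshold functions we obtain the following consequences.

1. Let $\sigma_k=\sigma\in(0,2)$ be fixed and $\tau_k=\tau>0$. For $Q\ge4$ the sum $\Sigma_r(Q)$ lies between $(\tau Q/\sigma)(\exp(r\sigma/Q)-1)$ and twice this number. Hence, uniformly in $\Lambda\ge\tau$,
$$N_n(\Lambda)=n^{(1+o(1))n}\ln(1+\Lambda/\tau).$$
This covers the choice $\sigma=1.995$, $\tau=1$ tested in [3].
2. For $\sigma_k=0$ and $\tau_k=\tau>0$, we get $N_n(\Lambda)=n^{(1+o(1))n}\Lambda/\tau$ when $\Lambda\ge\tau$.
3. Let $\sigma_k=\sigma\in(0,2)$ be fixed and $\tau_k=\exp(-\varepsilon k)$ with $\varepsilon>0$. All runs are finite if $\varepsilon\le\sigma/Q_n^+$. Some runs are infinite if $\varepsilon>\sigma/Q_n^-$, since then $T(Q_n^-)=\infty$ for large $\Lambda$. The critical rate of decay is therefore $n^{-(1+o(1))n}$.
4. For the rule $\sigma_k=2$, $\tau_k=1$ of [15], inequality (5) and Proposition 2(b) give
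$$n^{(1/2-o(1))n}\le N_n(1)\le n^{(1+o(1))n}.$$

Most experiments in [3] use a constant normalizing coefficient $t$, and all reported trials with $t>1$ terminated. This observation does not extend to large $n$. Proposition 2(a) with $\tau_k=0$ shows that for every $t\le2-\delta_n$, learning is infinite from all acceptable vectors of an open set.

The exponent of $\delta_n$ is exact, as the next statement shows. For coefficients at most 2 it is the spectral counterpart of the termination results in [1, 8].

**Proposition 4.** Every run with $|t_k-2|\le\delta_f$ for all $k$ is finite. For linear threshold functions, $\delta_f\ge n^{-(1/2+o(1))n}$.

*Proof.* The second assertion follows from (1). Suppose that the run is infinite. Applying (7) with $\sigma_k=t_k$ and $\tau_k=\beta_k=0$ gives $\sum_kh_k<\infty$. So $\mathbf w^k$ converges to some $\mathbf w^*$, and $L_k\to0$.

Put $\mathbf v^k=\mathbf w^*-\mathbf w^k$. The numbers $(\mathbf w^*,\mathbf d^k)=(\mathbf v^k,\mathbf d^k)-L_k$ tend to zero and take finitely many values. Hence they vanish from some index $k_0$ on. For $j\ge k_0$ we have $(\mathbf v^j,\mathbf d^j)=L_j>0$, and

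$$\|\mathbf v^j\|^2-\|\mathbf v^{j+1}\|^2=\alpha_j(2-t_j)L_j\le\alpha_j\|\mathbf v^j\|/U.$$

Choose $k\ge k_0$ with the largest $\|\mathbf v^k\|$. By (2), $2\sum_{j\ge k}\alpha_j\le(\mathbf u,\mathbf v^k)\le U\|\mathbf v^k\|$. Summing the previous inequality over $j\ge k$ gives $\|\mathbf v^k\|^2\le\frac12\|\mathbf v^k\|^2$. This contradicts $\mathbf v^k\ne\mathbf 0$. ∎

Coefficients slightly above 2 were recommended on empirical grounds by Hampson and Kibler [16] and in [3]. Propositions 1 and 4 allow them up to $2+\delta_f$. No fixed excess over 2 is safe for all PTU.

**Proposition 5.** For every $\varepsilon>0$ there are $X$, an X-threshold function and an acceptable $\mathbf w^0$ such that every run from $\mathbf w^0$ with all $t_k\ge2+\varepsilon$ is infinite.

*Proof.* Choose $\gamma\in(0,1/2)$ with $(2+\varepsilon)(1-2\gamma)\ge(2+\gamma)(1+\gamma)$, and then $J=2^{n-1}\ge6/\gamma^2$. Let $X$ consist of the $J-1$ nonconstant characters of $\mathbf x'=(x_1,\dots,x_{n-1})$, followed by $x_n$. The sum of the first $J-1$ characters equals $J-1$ at $\mathbf x'=\mathbf 1$ and $-1$ elsewhere. Let $f$ be its sign.

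Consider an acceptable vector $\mathbf w=(\xi,\dots,\xi,\eta)$ with $0<\xi\le\gamma|\eta|$. It misclassifies all vertices with $\mathbf x'\ne\mathbf 1$ and $x_n=\operatorname{sgn}\eta$. The only other possible error is at $(\mathbf 1,-\operatorname{sgn}\eta)$. So the correction direction is

$$\mathbf d=(g,\dots,g,-G\operatorname{sgn}\eta),\qquad(g,G)\in\{(2,\,2J-2),\ (4,\,2J)\}.$$

In both cases $g/G\le2/J$. Hence $L(\mathbf w)\ge G(1-2\gamma)|\eta|$ and $\|\mathbf d\|^2\le G^2(1+\gamma)$. The last coordinate therefore moves by some $D\ge(2+\gamma)|\eta|$.

The new vector $(\xi',\dots,\xi',\eta')$ has $|\eta'|=D-|\eta|$ and $0<\xi'\le\xi+2D/J$. Thus

$$\gamma|\eta'|-\xi'\ge\gamma(D-2|\eta|)-\frac{2D}J\ge D\Bigl(\frac{\gamma^2}3-\frac2J\Bigr)\ge0.$$

The new vector is of the same kind as $\mathbf w$, so a run starting from such a vector never stops. ∎

## VI. Conclusions

We have replaced the finiteness theorem of [3] by an explicit bound that holds for every set of characters and for a wider range of coefficients. For linear units, when $\sigma_k$ stays away from 2 and $\tau_k$ is nonincreasing, the worst-case learning time is described by the single function $T(Q)$ with $Q=n^{(1+o(1))n}$. In this range, the question of [3] about the number of iterations is answered up to the $o(1)$ in the exponent of $Q$.

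Two questions remain open. At the endpoint $\sigma_k=2$, $\tau_k=1$ the learning time is $n^{\Theta(n)}$, but we have only located the constant in the exponent between $1/2$ and $1$. Also, our lower bounds use unfavourable initial vectors. We do not know whether they persist for the initial approximation $\mathbf w^0=\mathbf s_X(f)$ recommended in [3].
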